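# A Short Proof of Patch-Level Privacy Amplification via Random Cropping

Claude

*Autonomous unpublished manuscript*

## Abstract

Random cropping can remove a small sensitive region from an image before a model sees it. Durmaz et al. (2026) showed that this strengthens differentially private training: in the privacy bound, the minibatch sampling rate is multiplied by the probability that a crop meets the region. Their proof uses a three-component mixture decomposition, an extension of advanced joint convexity, and a symmetry lemma for dominating pairs. We prove the same theorem, for every base mechanism and the whole privacy profile, directly from the definitions. After fixing all but one element of the batch, we consider the two completions that make a given output event most and least likely. These completions are neighboring batches, and comparing them yields each branch of the bound in one short calculation.

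## 1 Introduction

Differential Privacy (DP) (Dwork et al., 2006) requires an algorithm to behave similarly on neighboring datasets. Deep models are usually trained under this requirement with DP-SGD (Song et al., 2013; Abadi et al., 2016), whose guarantees rely on amplification by subsampling: a record cannot affect a step in which it is not sampled.

For images, the sensitive unit is often a small patch. A patch affects a step only if its image is sampled and the random crop meets it. The main theorem of Durmaz et al. (2026, Theorem 2) states that the product of these two probabilities acts as the sampling rate.

This does not follow from applying the usual subsampling theorem twice. The analysis of minibatch sampling exchanges one image for an unrelated one, and cropping offers no extra protection against such an exchange. The original proof therefore tracks three situations: the image is absent, it is present without the patch, or it is present with the patch.

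We observe that these situations need no separate treatment. Once all but one element of a batch are fixed, *any* two completions are neighbors, wherever the last element comes from. It is thus enough to compare the two extreme completions. Specifically, we:

- prove the theorem in its original generality, with no auxiliary lemma or external result,
- obtain both branches of the privacy profile from the same three scalar inequalities,
- include the matching lower bound for DP-SGD, following the original construction.

The complete proof of the theorem is Appendix B.1.

## 2 Related Work

**Amplification via Couplings.** Balle et al. (2018) analyze subsampling through couplings and advanced joint convexity. Zhu et al. (2022) formulate such bounds for dominating pairs, and Schuchardt et al. (2024) develop a general coupling framework for them. Schuchardt et al. (2025) obtain a product of two sampling rates for Gaussian mechanisms on subsequences of time series. The theorem studied here is due to Durmaz et al. (2026), and theirs is the only earlier proof of it that we know. We retain the standard device, also used in their proof, of drawing $m-1$ unaffected records first. We replace everything after that step.

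**Elementary Subsampling Proofs.** Ullman (2017) treats record-level $(\varepsilon,\delta)$-DP by fixing an output event and comparing three conditional probabilities, according to whether the changed record is sampled. Huang and Canonne (2022, Theorem 6.1) present the sharp form of this argument; see also Steinke (2022). These proofs are the closest to ours in style, and our calculation for $\alpha\ge1$ is a relative of theirs. They do not cover cropping or the range $\alpha<1$. In contrast to them, we never condition on whether the changed record is sampled.

**Extreme Inputs in Local Privacy.** Bounding an output probability by its largest and smallest values over all inputs is a known technique in local DP. It appears in the contraction bounds of Duchi et al. (2013) and in the reduction to binary randomizers of Erlingsson et al. (2020, Lemma A.1), reproduced by Huang and Canonne (2022, Lemma 4.5). Our contribution is to apply it to the last element of a minibatch, where it removes the need for any mixture analysis.

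## 3 Background and Preliminaries

**Differential Privacy.** For distributions $P,Q$ and $\alpha\ge0$, the hockey-stick divergence is
$$H_\alpha(P\|Q):=\sup_A\,\big(P(A)-\alpha Q(A)\big),$$
where $A$ ranges over measurable sets. It equals $\int\max\{dP/dQ-\alpha,0\}\,dQ$ whenever $P\ll Q$. The privacy profile of a mechanism $M$ under a relation $\simeq$ is
$$\delta_M(\alpha):=\sup_{x\simeq x'}H_\alpha\big(M(x)\|M(x')\big).$$
Thus, $(\varepsilon,\delta)$-DP is the condition $\delta_M(e^\varepsilon)\le\delta$.

**Dominating Pairs.** Privacy accountants describe a whole profile by two distributions.

**Definition 1** (Zhu et al., 2022). The pair $(P,Q)$ *dominates* $M$ if $\delta_M(\alpha)\le H_\alpha(P\|Q)$ for all $\alpha\ge0$.

**Batches and Subsampling.** Batches are unordered, with repeated elements counted, and $w+z$ denotes the batch $w$ with the element $z$ added. The substitution relation $\simeq_\Delta$ relates batches of the form $w+z$ and $w+z'$. Allowing $z=z'$ does not change Definition 1, because $H_\alpha(\mu\|\mu)=\max\{1-\alpha,0\}\le H_\alpha(P\|Q)$. For $1\le m\le n$, the scheme $S^{\mathrm{wo}}_m$ selects the records indexed by a uniformly random $m$-subset of $[n]$.

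## 4 Privacy Amplification via Extreme Completions

We first recall the setting of Durmaz et al. (2026). We then state their theorem and explain the idea of the new proof.

### 4.1 Patch Substitution and Random Cropping

A dataset $x$ consists of $n$ images $x_1,\dots,x_n\in[0,255]^{3\times H_I\times W_I}$. Let $\mathcal R$ be the family of admissible patches, such as all placements of an $H_R\times W_R$ rectangle. Any nonempty family of nonempty pixel sets is allowed.

**Definition 2.** We write $x\simeq_{\Delta,p}x'$ if the datasets differ only in one image, and there only within one patch $R\in\mathcal R$.

**Definition 3.** The mechanism $S^{\mathrm{crop}}$ surrounds each image with a fixed, possibly empty, constant padding. Independently for each image, it draws an origin $o$ uniformly from the set $\Omega$ of origins whose $H_C\times W_C$ window $C_o$ fits in the padded image. It returns the contents of that window.

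**Definition 4.** The worst-case inclusion probability and the effective sampling rate are
$$\gamma_{\mathrm{crop}}:=\max_{R\in\mathcal R}\frac{|\{o\in\Omega: C_o\cap R\neq\emptyset\}|}{|\Omega|},\qquad \gamma_{\mathrm{eff}}:=\frac mn\,\gamma_{\mathrm{crop}}.$$

Both are positive, since every pixel lies in some window. The upper bound below remains valid, with the same proof, if $\gamma_{\mathrm{crop}}$ is replaced by any larger number in $(0,1]$. In particular, we need not know which patch attains the maximum.

### 4.2 The Amplification Bound

**Theorem 1** (Durmaz et al., 2026, Theorem 2). *Suppose that $(P,Q)$ dominates a mechanism $\mathcal M$ on batches of $m$ crops under $\simeq_\Delta$. Then, under $\simeq_{\Delta,p}$,*
$$
\delta_{\mathcal M\circ S^{\mathrm{crop}}\circ S^{\mathrm{wo}}_m}(\alpha)\le
\begin{cases}
H_\alpha\big((1-\gamma_{\mathrm{eff}})Q+\gamma_{\mathrm{eff}}P\,\big\|\,Q\big)&\text{if }\alpha\ge1,\\[2pt]
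H_\alpha\big(P\,\big\|\,(1-\gamma_{\mathrm{eff}})P+\gamma_{\mathrm{eff}}Q\big)&\text{if }0<\alpha<1.
\end{cases}\tag{1}
$$

*Proof.* See Appendix B.1.

Intuitively, fixing $m-1$ unaffected crops confines the probability of an output event to an interval $[\ell,h]$. Its endpoints come from neighboring batches, so they are controlled by $(P,Q)$. Changing the patch moves the probability by at most a fraction $\gamma_{\mathrm{eff}}$ of the length of this interval. The worst such move lies at the bottom of the interval when $\alpha\ge1$ and at the top when $\alpha<1$. These are the two branches of Eq. 1.

**Tightness for DP-SGD.** As Durmaz et al. showed, a noisy clipped gradient step can attain Eq. 1 for every $\alpha>0$. We verify this in Appendix B.2.

**Generalization to Other Augmentations.** The proof uses only one property of cropping: under shared randomness, the two versions of the changed image give different results with probability at most $\gamma_{\mathrm{crop}}$. It therefore covers any independently applied per-record augmentation with this property. If there are infinitely many possible results, the maximum and minimum in the proof become a supremum and an infimum.

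## 5 Limitations and Future Work

We simplify the proof of a tight bound, so the numerical guarantees are unchanged. Our argument also needs the changed image to occupy at most one place in the batch. Under sampling with replacement it may occupy several, and the extreme completions need not be neighbors. We leave a similarly short treatment of that case to future work.

## 6 Conclusion

We gave an elementary proof that minibatch sampling and random cropping combine into a single effective sampling rate. The proof applies the privacy assumption to one pair of neighboring batches and uses the sampling scheme only to bound the probability that the last crop changes.

## Appendix A: Comparison with the Original Proof

The proof of Durmaz et al. (2026) consists of six lemmas, two of which are imported from earlier work. The table shows what becomes of each step.

| Step in the original proof | Counterpart in Appendix B.1 |
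|---|---|
| Reduction to a three-component mixture by joint convexity | An average of real numbers |
| Advanced joint convexity, its three-component extension, and its reverse application | The three inequalities in Eq. 2 |
| Separate comparison of three pairs of batches | One pair, in Eq. 3 |
| Monotonicity of the bound in the inclusion probability | Not needed |
| Symmetry lemma of Zhu et al. (2022) for $\alpha<1$ | Eq. 2 again |

## Appendix B: Proofs

### B.1 Proof of Theorem 1

Write $\gamma=\gamma_{\mathrm{eff}}$. Fix datasets $x,x'$ that differ only in the patch $R$ of image $i$, and a measurable set of outputs $O$. We draw the batches for both datasets from the same random choices, in two stages:

1. Choose a uniform $(m-1)$-subset of $[n]\setminus\{i\}$ and crop these images. The resulting partial batch $w$ is the same for $x$ and $x'$.
2. With probability $m/n$, let $j=i$. Otherwise, which requires $m<n$, choose $j$ uniformly among the unused indices other than $i$. Crop $x_j$ and $x'_j$ at the same uniform origin, obtaining $Z$ and $Z'$.

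The chosen index set contains $i$ with probability $m/n$, and its law is symmetric in the other indices. It is therefore a uniform $m$-subset, so $w+Z$ and $w+Z'$ have the required distributions.

Condition on the first stage. For each of the finitely many crops $z$ of images in $x$ or $x'$, let $f(z):=\Pr[\mathcal M(w+z)\in O]$, and set
$$h:=\max f,\qquad \ell:=\min f,\qquad p:=\mathbb E f(Z),\qquad p':=\mathbb E f(Z').$$
We have $Z=Z'$ unless $j=i$ and the window meets $R$, which has probability at most $\gamma$. Hence
$$p-p'\le\gamma(h-\ell),\qquad p'\ge\ell,\qquad p\le h.\tag{2}$$
The batches attaining $h$ and $\ell$ both complete $w$, so they are substitution neighbors. By Definition 1, for all $s,t>0$,
$$sh-t\ell\;\le\;s\,H_{t/s}(P\|Q)\;=\;\sup_A\big(sP(A)-tQ(A)\big).\tag{3}$$
In each case below, we apply Eq. 2 and then Eq. 3.

**Case 1: $\alpha\ge1$.**
$$
\begin{aligned}
p-\alpha p'=(p-p')-(\alpha-1)p'
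&\le\gamma h-(\alpha-1+\gamma)\ell\\
&\le H_\alpha\big((1-\gamma)Q+\gamma P\,\big\|\,Q\big).
\end{aligned}
$$

**Case 2: $0<\alpha<1$.**
$$
\begin{aligned}
p-\alpha p'=\alpha(p-p')+(1-\alpha)p
&\le(1-\alpha+\alpha\gamma)h-\alpha\gamma\ell\\
&\le H_\alpha\big(P\,\big\|\,(1-\gamma)P+\gamma Q\big).
\end{aligned}
$$

Averaging over the first stage turns $p$ and $p'$ into the probabilities that the composed mechanism outputs an element of $O$ on $x$ and on $x'$. Taking the supremum over $O$, $x$ and $x'$ gives Eq. 1. ∎

### B.2 Tightness of Theorem 1 for DP-SGD

We follow the construction of Durmaz et al. (2026). Given per-crop gradients $g(z)\in\mathbb R^D$, a clipping norm $\kappa$ and a noise multiplier $\sigma$, a DP-SGD step on a batch $b$ releases
$$\mathcal M(b)=\frac1m\Big(\sum_{z\in b}\mathrm{Clip}(g(z),\kappa)+\mathcal N(0,\sigma^2\kappa^2I_D)\Big).$$
A Gaussian mechanism with $\ell_2$-sensitivity at most $\Delta$ and noise $\mathcal N(0,\sigma^2I_D)$ is dominated by $(\mathcal N(\Delta,\sigma^2),\mathcal N(0,\sigma^2))$ (Zhu et al., 2022). Applying this to the rescaled mechanism $(m/\kappa)\mathcal M$ shows that Theorem 1 applies with $P=\mathcal N(2,\sigma^2)$ and $Q=\mathcal N(0,\sigma^2)$.

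Choose a pixel value $c$ different from the padding value, and a dataset $x'$ in which $c$ never occurs. Form $x$ by filling a maximizing patch from Definition 4 with $c$ in one image. Let $g(z)=\kappa e_1$ if $c$ occurs in $z$, and $g(z)=-\kappa e_1$ otherwise. This is the gradient of the linear loss $\theta\mapsto\langle\theta,g(z)\rangle$.

Under $x'$, no crop contains $c$. Under $x$, exactly one crop contains it with probability $\gamma=\gamma_{\mathrm{eff}}$, and otherwise none does. If $y$ denotes the output, the statistic $m+my_1/\kappa$ therefore has law $Q$ under $x'$ and law $(1-\gamma)Q+\gamma P$ under $x$.

**Case 1: $\alpha\ge1$.** Events defined by this statistic show that the privacy profile is at least $H_\alpha((1-\gamma)Q+\gamma P\,\|\,Q)$.

**Case 2: $0<\alpha<1$.** Exchanging $x$ and $x'$ gives the lower bound $H_\alpha(Q\,\|\,(1-\gamma)Q+\gamma P)$. The reflection $r\mapsto2-r$ exchanges $P$ and $Q$, so this equals $H_\alpha(P\,\|\,(1-\gamma)P+\gamma Q)$.

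Both lower bounds match Eq. 1. ∎
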